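# Universal timing of rare errors in the Integrated Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Integrated Ising Model of Tapinova et al., a decision occurs when the time-integrated activity difference of two groups of spins reaches a threshold. We ask how long a wrong decision takes once errors are rare, and whether this time reveals that the network is critical. We compute it for large networks and high thresholds, whenever the mean-field dynamics has a single steady state. At weak bias, with size and threshold large on the scales set by the bias, the ratio of correct to wrong reaction times has three universal limits. It tends to $1$ inside the disordered phase, to $5^{-1/3}$ along the second-order line, and to $9^{-1/5}$ at the tricritical point. Throughout the monostable critical scaling region it exceeds $1/2$, and this bound is sharp. At weak bias we also locate a discontinuous transition inside the disordered phase, at which errors become much faster than correct decisions, and an explicit curve separating slow from fast errors. All results are proved for the microscopic spin dynamics.

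---

The duration of errors is a standard test of decision models. The drift-diffusion model (DDM) with symmetric thresholds gives correct and wrong decisions the same mean reaction time, $\mathrm{RT}_c=\mathrm{RT}_w$. Observed differences are usually explained by letting its parameters vary between trials [1].

Tapinova, Finkelman, Reitich-Stolero, Paz, Tal and Gov [2] introduced the Integrated Ising Model (IIM), in which an Ising network with global inhibition drives the decision variable. They proposed that the brain operates near the tricritical point of this network. They estimated $\mathrm{RT}_c/\mathrm{RT}_w$ with ballistic and run-and-tumble approximations in the ordered phase, and assigned it the DDM value $1$ in the disordered phase. None of these approximations describes the transition itself.

Here we ask whether criticality leaves a signature in this ratio. For $N$ spins, threshold $L$ and bias $\epsilon\to0$, we prove that

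$$
\frac{\mathrm{RT}_c}{\mathrm{RT}_w}\longrightarrow
\begin{cases}
5^{-1/3}\approx0.585 & \text{on the second-order line, if } N\epsilon^{4/3},\ L\epsilon^{1/3}\to\infty,\\[2pt]
9^{-1/5}\approx0.644 & \text{at the tricritical point, if } N\epsilon^{6/5},\ L\epsilon^{3/5}\to\infty.
\end{cases}\tag{1}
$$

In these limits an error takes as long as a correct decision at one fifth, or one ninth, of the bias. The reason is that wrong decisions obey an equation of state of their own. They also have phase transitions of their own, at parameters where correct decisions show no singularity. The longer proofs are in the Supplementary Information (SI).

## Theoretical model

We use the dynamics of Ref. [2]. Groups I and II each contain $N/2$ spins, of which $Nn^{I}$ and $Nn^{II}$ are on. Set $V=n^I-n^{II}$. An inactive spin turns on at rate

$$
r^{I}=\frac1{1+e^{(-2V+\eta-\epsilon)/T}},\qquad r^{II}=\frac1{1+e^{(2V+\eta)/T}},
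$$

and an active spin turns off at rate $1-r^{I}$ or $1-r^{II}$. Here $T>0$ is the temperature, $\eta\ge0$ the inhibition and $\epsilon>0$ the bias. Initially all spins are off.

The decision is correct if $\int V\,dt$ reaches $+L$ before $-L$, and wrong in the opposite case. We write $\mathit{Error}$ for the probability of a wrong decision, and $\mathrm{RT}_c$, $\mathrm{RT}_w$ for the two conditional mean times.

Introduce

$$
m=2V,\quad h=\epsilon/2,\quad a=\eta-h,\quad x_-=4n^I-1,\quad x_+=1-4n^{II},
$$

so that $m=(x_++x_-)/2$. Each $x_i$, $i=\pm$, jumps up or down by $4/N$ at the rates

$$
q_i^{\uparrow}=\tfrac N8(1-x_i)(1+g_i),\qquad q_i^{\downarrow}=\tfrac N8(1+x_i)(1-g_i),\qquad g_\pm=\tanh\frac{m+h\pm a}{2T}.\tag{2}
$$

In these variables the network is a mean-field ferromagnet in a two-valued field $h\pm a$, whose static phase diagram is classical [3].

Let $C=\cosh(a/T)$, $S=\sinh(a/T)$ and $g(z)=\sinh(z/T)/[C+\cosh(z/T)]$. The drift of $x_i$ is $g_i-x_i$, and the drift of $m$ is $g(m+h)-m$. Mean-field (MF) steady states therefore solve $F(m)=h$, where

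$$
F(m)=g^{-1}(m)-m=T\,\mathrm{artanh}\,m+T\,\mathrm{arsinh}\frac{Cm}{\sqrt{1-m^2}}-m.\tag{3}
$$

We call the network *monostable* if this equation has exactly one solution. Differentiation gives

$$
1+F'(m)=\frac{T}{1-m^2}\Big(1+\frac{C}{\sqrt{1+S^2m^2}}\Big),\qquad \partial_aF=\frac{Sm}{\sqrt{1+S^2m^2}}.\tag{4}
$$

The first expression is a sum of strictly log-convex functions of $m^2$. Hence $F(m)/m=\int_0^1F'(sm)\,ds$ is strictly convex in $m^2$. The expansion $F=f_1m+f_3m^3+f_5m^5+\dots$ has

$$
f_1=T(1+C)-1,\qquad f_3=\tfrac T6(1+C)^2(2-C),\qquad f_5\big|_{C=2}=\tfrac{27}{20}T.\tag{5}
$$

The phases refer to zero bias, $a=\eta$:

- In the *disordered phase*, $F(m)/m>0$ on $[0,1)$.
- The *second-order line* is $f_1=0$, $C<2$. It ends at the *tricritical point* $T=1/3$, $C=2$.
- For $T<1/3$ the disordered phase is $\eta>\eta_1(T)$. At $\eta_1$ we have $f_1>0$, and $F$ touches zero at one point $m_1>0$ (SI S4). As in Ref. [2], we call $\eta_1(T)$ the *first-order line*.

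We also use $D=\tanh^2(a/2T)$, $k=1-D$ and $\chi=k/2T=1/(1+f_1)$.

## Properties of wrong decisions in the IIM

In a monostable network, an error requires a fluctuation to hold $m$ negative for a long time. The cost of holding the value $m$, per spin and per unit time, is

$$
I(m)=\frac12\sup_{p\in\mathbb R}\Big[1+pm-\frac12\sum_{i=\pm}\sqrt{1+2pg_i+p^2}\Big].\tag{6}
$$

At $m=-u$ the wrong threshold is reached in time $2L/u$. Errors should therefore minimize the cost per unit distance, $I(-u)/u$.

**Theorem 1.** *Fix $T,\eta,\epsilon$ such that $F(m)=h$ has a single solution $v$. Let $\theta=\min_{0<u\le1}I(-u)/u$, and let $N,L\to\infty$ at arbitrary relative rates. Then $\ln\mathit{Error}\sim-2NL\theta$ and $\mathrm{RT}_c\sim2L/v$. If the minimizer $u$ is unique, then*

$$\mathrm{RT}_w\sim 2L/u .$$

*In general, all limit points of $2L/\mathrm{RT}_w$ lie between the smallest and the largest minimizer.*

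The proof is in SI S1 and S2. We write $\rho=u/v$ for the limiting ratio $\mathrm{RT}_c/\mathrm{RT}_w$. The next two theorems hold for every choice of minimizer and are proved in SI S3 and S4.

**Theorem 2.** *At a fixed point of the disordered phase, as $\epsilon\to0$,*

$$
\rho=1+\frac{\epsilon^2}{12T^2}\left[1-\frac{(1-3D)(2-3\chi+3\chi^3)}{2(1-\chi)^3}\right]+O(\epsilon^3),\tag{7}
$$

*with $D$ and $\chi$ evaluated at $a=\eta$.*

The DDM equality thus holds to first order in the bias. The second-order term changes sign on the curve

$$
1-3D=\frac{2(1-\chi)^3}{2-3\chi+3\chi^3},\qquad T=\frac{1-D}{2\chi},\qquad \eta=2T\,\mathrm{artanh}\sqrt D,\qquad 0<\chi<1,
$$

which runs from infinite temperature to the tricritical point.

For $0<\chi<1$ we have $2-3\chi+3\chi^3-2(1-\chi)^3=\chi(3-6\chi+5\chi^2)>0$. Weak-bias errors are therefore slow at $\eta=0$. They are fast whenever $D\ge1/3$, that is, $\eta\ge T\,\mathrm{arccosh}\,2$. Inhibition alone turns slow errors into fast ones.

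Near the first-order line the change is discontinuous.

**Theorem 3.** *Fix $T<1/3$ and $\mu>0$. Set $\eta=\eta_1(T)+\mu\sqrt\epsilon$ and*

$$
\mu_c=\sqrt{2(1-\chi)\Big(m_1+\frac1{S^2m_1}\Big)},\tag{8}
$$

*with $\chi$ and $S$ evaluated at $a=\eta_1$. For small $\epsilon$ the network is monostable, and $v\sim\chi\epsilon/[2(1-\chi)]$ as $\epsilon\to0$. If $\mu>\mu_c$, then $\rho\to1$. If $\mu<\mu_c$, then $u\to m_1$ and*

$$\rho\sim\frac{2(1-\chi)m_1}{\chi\,\epsilon}\to\infty .$$

In a band of width $\mu_c\sqrt\epsilon$ inside the disordered phase, errors therefore travel at the speed of an ordered state that no longer exists. Correct decisions continue to drift slowly. At $T=0.18$, for example, $\eta_1\approx0.55$ and $\mu_c\approx0.9$.

## Comparison with other models and earlier results

Attractor networks can produce slow errors without variability between trials [4,5]. There the threshold acts on the activity itself, whereas in the IIM it acts on the integral of the activity.

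The principle behind Theorem 1 is known for a fixed process and a distant threshold. It goes back to conditioned random walks in ruin theory [6]. Gingrich and Horowitz [7] related first-passage and fixed-time rate functions. Neri [8] treated time-additive observables between two thresholds by martingales, and showed that the two conditional speeds can differ in either direction. Raghu and Neri [9] related equality of the speeds to thermodynamic optimality of currents. Sarmiento et al. [10] computed the asymmetry exactly for run-and-tumble processes.

The cost (6) is of Donsker–Varadhan type [11]. Guioth and Jack [12,13] used its analogues for mean-field Ising models, with and without random fields, conditioned on the number of spin flips. They observed a sextic cost at the critical point, and first-order dynamical transitions caused by secondary minima of the cost. A secondary minimum is also the mechanism in Theorem 3.

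To our knowledge, the constants (1), the bound $1/2$ below and the phase boundaries for error times are new. Equation (1) also needs more than the theory for a fixed process, because the size, threshold and relaxation time diverge together. Its proof uses an exponential test function with a correction for the fast variable, in the spirit of the moderate-deviation work of Collet and Kraaij [14].

## Special properties of errors near the critical line and the tricritical point

Let $(T,\eta)$ converge to a point with $T>0$, let $h\to0$, and choose a scale $w\to0$ for $m$. We call this a *monostable critical scaling* if $f_jw^j/h\to c_j$ for $j=1,3,5$, and the polynomial

$$P(y)=c_1y+c_3y^3+c_5y^5$$

has degree at least three, a positive leading coefficient, and exactly one real solution $v$ of $P(v)=1$. This includes points just inside the ordered phase, provided the bias removes the wrong attractor. In this section $u$ and $v$ are measured in units of $w$.

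**Theorem 4.** *In a monostable critical scaling, suppose that $Nhw\to\infty$ and $Lh/w^2\to\infty$. Let $u>0$ minimize $(1+P(u))^2/u$. Then*

$$
\mathrm{RT}_c\sim\frac{2L}{wv},\qquad \mathrm{RT}_w\sim\frac{2L}{wu},\qquad \ln\mathit{Error}\sim-\frac{NLh^2}{4Tw}\,\frac{(1+P(u))^2}{u}.
$$

*If there are several minimizers, the statement about $\mathrm{RT}_w$ is understood as in Theorem 1.*

The proof is in SI S5. The first condition says that the response to the bias exceeds the finite-size fluctuations. The second says that a decision outlasts the relaxation time $w/h$. Both quantities may diverge arbitrarily slowly.

Monostability gives $1+P(u)=1-P(-u)>0$. Every minimizer therefore satisfies $2uP'(u)-P(u)=1$, and the two kinds of decision obey different equations of state:

$$
\begin{aligned}
\text{correct:}&\quad c_1v+c_3v^3+c_5v^5=1,\\
\text{wrong:}&\quad c_1u+5c_3u^3+9c_5u^5=1.
\end{aligned}\tag{9}
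$$

**Corollary.**

*(i) Equation (1) holds at every fixed point of the second-order line and at the tricritical point.*

*(ii) Under the assumptions of Theorem 4, every limit point of $\mathrm{RT}_c/\mathrm{RT}_w$ exceeds $1/2$. The constant cannot be increased.*

*(iii) Let $P=(ry-y^3+y^5)/H$ with $9/20<r<5/4$. As the scaled bias $H$ increases from $0$ to $\infty$, the speed $v$ varies analytically, while $u$ has a jump.*

*Proof.* (i) Since $a=\eta-h$, we have $f_1=O(h)$ on the second-order line. The choice $w=(h/f_3)^{1/3}$ gives $P=y^3$, so $v=1$ and $u=5^{-1/3}$. At the tricritical point also $f_3=O(h)$. The choice $w=(h/f_5)^{1/5}$ gives $P=y^5$, so $v=1$ and $u=9^{-1/5}$. The conditions of Theorem 4 become those in (1).

(ii) Combine the identity $P(2u)+P(u)-3uP'(u)=18c_5u^5$ with $2uP'(u)=1+P(u)$. Since $c_5\ge0$,

$$P(2u)-1=\tfrac12\big(1+P(u)\big)+18c_5u^5>0 .$$

Hence $2u>v$. For sharpness take $P=(y^3-3y)/H$ with $H>2$, which is realized just inside the second-order line. As $H\downarrow2$, Eq. (9) gives $v\to2$ and $u\to1$.

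(iii) By (5), $(f_1,f_3)$ are local coordinates near the tricritical point, so this scaling is realized. For $r>9/20$ we have $P'>0$, and $v$ is analytic in $H$.

The speed $u$ minimizes $(ru-u^3+u^5+H)/\sqrt u$. Comparing the minimality inequalities at two values of $H$ shows that minimizers are nondecreasing in $H$. They tend to $0$ as $H\to0$ and to $\infty$ as $H\to\infty$.

The derivative of the minimized function has the sign of $ru-5u^3+9u^5-H$. A minimizer must therefore satisfy $r-15u^2+45u^4\ge0$. For $r<5/4$ this excludes an open interval of positive $u$, which the minimizer must jump over. ∎

## Discussion

In the IIM, the timing of rare errors distinguishes ordinary disorder, criticality and tricriticality. The constants in (1) contain neither the temperature nor the threshold nor the unit of time. Theorem 3 and part (iii) of the Corollary show that errors can also change abruptly where the MF response is smooth.

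These results are asymptotic, and the error rate tends to zero in all of them. The simulations of Ref. [2] with $N=50$ and $\epsilon=0.01$ have $Nhw\approx0.06$ at $T=1/2$, $\eta=0$, far outside the regime of Theorem 4. The experiments analysed there have substantial error rates, so our theorems neither confirm nor contradict those fits. We have not performed simulations or fitted data.

Three problems remain open here: the crossover at finite $Nhw$, networks with several steady states, and whether the bound $\rho>1/2$ extends to strong bias.

---

# Supplementary Information

Angle brackets denote expectations, and $\mathcal L$ is the generator with rates (2). The positive constants $c$ and $K$ may change from line to line, but are uniform along the sequence considered.

## S1. From a cost function to decision times

Consider a sequence of processes $y(s)$ with values in $J=[-1,1]$ or $J=\mathbb R$, and numbers $\Omega,\Lambda\to\infty$. Put $Y(s)=\int_0^sy$, and let $\sigma$ be the exit time of $Y$ from $(-\Lambda,\Lambda)$. An error is the event $Y(\sigma)=-\Lambda$.

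Let $I:J\to[0,\infty)$ be a fixed continuous function with a single zero $v>0$. If $J=\mathbb R$, assume that it grows superlinearly. Then $\theta=\min_{u>0}I(-u)/u$ is positive, and the minimizers form a compact set $U\subset(0,\infty)$. We use two hypotheses.

**(A)** Whenever $py+q<I(y)$ on $J$, there is a $K$ such that, eventually along the sequence,

$$\big\langle e^{\Omega[pY(\tau)+q\tau]}\big\rangle\le e^{K\Omega}$$

for all bounded stopping times $\tau$.

**(B)** For some $u\in U$ and every $\delta\in(0,1)$, with $s_*=(1+\delta)\Lambda/u$, there is a path law $Q$ on $[0,s_*]$ such that

$$\Big\langle\int_0^{s_*}|y+u|\,ds\Big\rangle_Q=o(s_*),\qquad \mathcal H\le\Omega s_*[I(-u)+o(1)].$$

Here $\mathcal H$ is the relative entropy of $Q$ with respect to the true law.

**Lemma.** *Under (A) and (B), $\ln\mathit{Error}\sim-\Omega\Lambda\theta$ and $\langle\sigma\mid\text{correct}\rangle\sim\Lambda/v$. All limit points of $\Lambda/\langle\sigma\mid\text{error}\rangle$ lie in $[\min U,\max U]$.*

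*Proof.* Let $\alpha>0$, $\alpha\ne v$, and take a small $\gamma$ with $\gamma(\alpha-v)<0$. Then

$$\gamma(\alpha-y)<I(y)\quad\text{on }J.\tag{S1}$$

For $\alpha<v$, applying (A) at $\tau=\sigma\wedge s$ gives $\Pr(\sigma>s)\le e^{K\Omega-\Omega\gamma(\alpha s-\Lambda)}$. Thus $\sigma$ is finite, and Fatou's lemma extends (A) to $\tau=\sigma$.

*Error rate.* For $0<\theta'<\theta$ the line $-\theta'y$ lies strictly below $I$. Hence $\mathit{Error}\le e^{K\Omega-\Omega\Lambda\theta'}$.

Conversely, $\int_0^{s_*}|y+u|<\delta\Lambda$ forces an error before time $s_*$. This event $E$ has $Q(E)\to1$. The entropy inequality $\ln\Pr(E)\ge-(\mathcal H+\ln2)/Q(E)$, followed by $\delta\to0$, gives the matching lower bound.

*Correct decisions.* Apply (A) to the line (S1), restrict to correct decisions, and use Jensen's inequality. Since their probability tends to one,

$$\gamma\big(\alpha\langle\sigma\mid\text{correct}\rangle-\Lambda\big)\le K .$$

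Letting $\alpha$ approach $v$ from both sides proves the claim.

*Wrong decisions.* The function $I(y)+\theta y$ is nonnegative and vanishes exactly on $-U$. Outside any neighbourhood of $-U$ it is at least $c(1+|y|)$.

Choose either $0<\alpha<\min U$ and $\gamma>0$, or $\alpha>\max U$ and $\gamma<0$. In both cases $\gamma(y+\alpha)<0$ near $-U$. For small $|\gamma|$, the line $-\theta y+\gamma(y+\alpha)$ therefore lies strictly below $I$. Now (A) and the lower bound on the error rate give

$$
\big\langle e^{\Omega\gamma(\alpha\sigma-\Lambda)}\,\big|\,\text{error}\big\rangle\le\frac{e^{K\Omega-\Omega\Lambda\theta}}{\mathit{Error}}=e^{o(\Omega\Lambda)}.
$$

By Jensen's inequality, $\gamma(\alpha\langle\sigma\mid\text{error}\rangle-\Lambda)\le o(\Lambda)$. The two choices of $(\alpha,\gamma)$ complete the proof. ∎

## S2. Fixed bias: proof of Theorem 1

We apply the Lemma with $y=m$, $s=t$, $\Omega=N$ and $\Lambda=2L$. Define

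$$
\mathcal I(x)=\frac1N\sum_i\Big(\sqrt{q_i^\uparrow}-\sqrt{q_i^\downarrow}\Big)^2=\frac14\sum_i\Big[1-x_ig_i-\sqrt{(1-x_i^2)(1-g_i^2)}\Big].
$$

At fixed $m$ the $g_i$ are constants and each summand is convex in $x_i$. Moreover,

$$\max_{|x|\le1}\Big[(p+g_i)x+\sqrt{(1-x^2)(1-g_i^2)}\Big]=\sqrt{1+2pg_i+p^2}.$$

Convex duality identifies (6) with the minimum of $\mathcal I$ subject to $(x_++x_-)/2=m$. Thus $I$ is continuous, also jointly in the parameters. It vanishes exactly at MF steady states, hence only at $v$. We have $v>0$ because $F(0)=0$ and $F(m)\to\infty$ as $m\to1$.

### Hypothesis (A)

Let $\xi=(x_+-x_-)/2$ and $\ell_i=N(1+x_i)/4$. Set

$$
\pi(x)=\binom{N/2}{\ell_+}\binom{N/2}{\ell_-}\exp\Big[\frac N{2T}\Big(\frac{m^2}2+hm+a\xi\Big)\Big].
$$

For an upward jump $x\to x'$ in group $i$,

$$
\frac{\pi(x')}{\pi(x)}=\frac{N/2-\ell_i}{\ell_i+1}\,\frac{1+g_i}{1-g_i}\,\big(1+O(1/N)\big).
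$$

Since $q_i^\uparrow=(N/2-\ell_i)(1+g_i)/2$ and $q_i^\downarrow=\ell_i(1-g_i)/2$, we obtain, uniformly in $x$,

$$q_i^\uparrow\sqrt{\pi(x)/\pi(x')}=\sqrt{q_i^\uparrow q_i^\downarrow}+O(\sqrt N).$$

Downward jumps give the same expression. Consequently

$$\pi^{1/2}\,\mathcal L\,\pi^{-1/2}=-N\mathcal I(x)+O(\sqrt N).$$

If $pm+q<I(m)$ on $[-1,1]$, then $\pi(x_t)^{-1/2}e^{N[pY(t)+qt]}$ is a supermartingale for large $N$. Optional stopping and $|\ln\pi|\le KN$ give (A).

### Hypothesis (B)

Let $x^*$ minimize $\mathcal I(x)/|m|$ over $m<0$, and write $m^*=-u$. This point lies in $(-1,1)^2$. Indeed, moving a boundary coordinate inward by $\delta$ gains a term of order $\sqrt\delta$, while all other changes are $O(\delta)$.

Let $Q$ have the rates

$$
\tilde q_i^{\uparrow,\downarrow}=\frac N8(1\mp x_i)(1\pm x_i^*)\sqrt{\frac{1-g_i(m^*)^2}{1-x_i^{*2}}}.
$$

Under $Q$ the spins are independent two-state chains, so $\langle|x_t-x^*|\rangle_Q\le K(e^{-ct}+N^{-1/2})$.

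The relative entropy is the $Q$-expectation of the time integral of

$$\sum_{\text{jumps}}\big[\tilde q\ln(\tilde q/q)-\tilde q+q\big].\tag{S2}$$

This sum is $N$ times a fixed continuous function of $x$. At $x^*$ we have $\tilde q_i^\uparrow=\tilde q_i^\downarrow=(q_i^\uparrow q_i^\downarrow)^{1/2}$, so it equals $N\mathcal I(x^*)=NI(-u)$. This proves (B) and Theorem 1. ∎

## S3. Weak bias in the disordered phase: proof of Theorem 2

We hold $a$ fixed. The estimates are locally uniform in $a$, and replacing $a$ by $\eta$ at the end changes the result by $O(\epsilon^3)$.

Write $\bar g=g(m+h)$, $\Delta=m-\bar g$ and $\kappa=1-\frac12(g_+^2+g_-^2)=2Tg'(m+h)$. In (6) we use

$$
\sqrt{1+2pg_i+p^2}=1+pg_i+(1-g_i^2)\Big[\frac{p^2}2-\frac{g_ip^3}2+\frac{(5g_i^2-1)p^4}8\Big]+O(p^5).
$$

For small $\Delta$, the maximizing $p$ is analytic and equals $\Delta/\kappa+O(\Delta^2)$. Hence

$$I(m)=\frac{\Delta^2}{4\kappa}\big(1+O(\Delta)\big).\tag{S3}$$

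Near $m=h=0$, the ratio $I/\Delta^2$ is analytic and even under $(m,h)\to(-m,-h)$. Let $O_4$ denote analytic terms of order at least four in $(m,h)$. We have

$$
g(z)=\chi z-\frac{\chi^3(1-3D)}{3k^2}z^3+O(z^5),\qquad \kappa=k-\frac{(1-3D)\bar g^2}{k}+O_4 .
$$

Keeping the cubic and quartic terms in $p$ gives

$$
I=\frac{\Delta^2}{4k}\Big[1+\frac{(1-3D)\,m\bar g+\frac14(1-5D)\Delta^2}{k^2}+O_4\Big].
$$

With $z=m+h$ and $z_0=v+h$, the equation $v=g(z_0)$ also gives

$$
\Delta=(m-v)\Big[1-\chi+\frac{\chi^3(1-3D)}{3k^2}(z^2+zz_0+z_0^2)+O_4\Big].
$$

Thus $I=(m-v)^2e^{G(m)}$, where $G$ is analytic in $(m,h)$ and $G'(m)=O(|m|+h)$.

Every minimizer satisfies $I(-u)\le\theta\le I(-v)/v=O(h)$. At zero bias $I$ vanishes only at the origin, so $u\to0$. Stationarity of $I(-u)/u$ reads

$$u-v=u(u+v)\,G'(-u).$$

This first gives $u/v\to1$, then $u-v=O(h^3)$, and finally $\rho=1+2vG'(-v)+O(h^4)$.

At $m=-v$ we have, to leading order, $\chi z_0=v$, $\chi z=\bar g=(1-2\chi)v$ and $\Delta=-2(1-\chi)v$. Therefore

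$$
\begin{aligned}
G'(-v)&=\frac v{k^2}\Big[\frac{2\chi^2(1-3D)(3-4\chi)}{3(1-\chi)}+(1-3D)(1-3\chi)-(1-5D)(1-\chi)^2\Big]+O(h^3)\\
&=v\,\frac{2(1-\chi)^3-(1-3D)(2-3\chi+3\chi^3)}{3k^2(1-\chi)}+O(h^3).
\end{aligned}
$$

Substituting $v=\chi h/(1-\chi)+O(h^3)$, $k=2T\chi$ and $h=\epsilon/2$ gives (7). ∎

## S4. The first-order line: proof of Theorem 3

Fix $T<1/3$. By (4), $\min_mF(m)/m$ increases strictly to infinity with $a>0$. It is negative at the value of $a$ where $f_1=0$, because there $C>2$ and $f_3<0$. It therefore vanishes at a unique $a=\eta_1$, where $f_1>0$. Strict convexity in $m^2$ gives a unique minimizer $m_1\in(0,1)$, with $F(m_1)=F'(m_1)=0$.

Now let $a=\eta_1+\mu\sqrt\epsilon-h$. Near the origin $F'\ge c$. Elsewhere, by (4), $|F|\ge c\sqrt\epsilon\gg h$. The network is thus monostable, with $v\sim h/f_1$.

Since $\theta\le I(-v)/v=O(\epsilon)$, minimizers can accumulate only at zeros of the limiting cost, namely $u=0$ and $u=m_1$. Write $\Delta=g(m+F(m))-g(m+h)$ and use $g'(m+F(m))=1/(1+F'(m))$. Along any sequence of $u$ tending to either point, (S3) gives

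$$
\frac{I(-u)}u\sim\frac{(F(u)+h)^2}{8Tu\,(1+F'(u))}.
$$

Near $0$ this is asymptotic to $\chi(f_1u+h)^2/(8Tu)$. Its smallest asymptotic value is $(1-\chi)\epsilon/4T$, attained only when $u\sim h/f_1\sim v$.

Near $m_1$, put $j=Sm_1/\sqrt{1+S^2m_1^2}$. Equation (4) gives $F(u)+h\ge(j\mu+o(1))\sqrt\epsilon$, with asymptotic equality at $u=m_1$. The smallest asymptotic value there is $j^2\mu^2\epsilon/(8Tm_1)$.

The second value is the smaller one for $\mu<\mu_c$, and the first for $\mu>\mu_c$. Both claims follow. ∎

## S5. Critical scaling: proof of Theorem 4

We apply the Lemma with $J=\mathbb R$ and

$$
y=\frac mw,\qquad s=\frac{ht}w,\qquad \Omega=\frac{Nhw}k,\qquad \Lambda=\frac{2Lh}{w^2},\qquad I(y)=\frac{(1-P(y))^2}4 .
$$

The generator in the new time is $\mathcal L_s=(w/h)\mathcal L$.

### Drift and noise

Since $\deg P\ge3$, we have $h=O(w^3)$. Hence $f_1\to0$, $\chi\to1$ and $k\sim2T$. The coefficients $f_3$ and $f_5$ never vanish together, so $w^5/h$ is bounded. It follows that $F(wy)/h\to P(y)$ in $C^1$ on compact sets.

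The exact drift of $y$ is

$$B(y)=\frac{g(m+h)-m}{h}=\frac{g(m+h)-g(m+F(m))}h .$$

By the mean value theorem, $B\to1-P$ locally uniformly. With $\hat m=g(m+h)=w(y+o(1))$, the derivative $B'=-(w/h)F'(\hat m)/(1+F'(\hat m))$ stays bounded on compact sets.

Choose $R\ge2$ with $P(R)/R>\max(1,c_1)$. Convexity of $F(m)/m$ in $m^2$ then gives $F(wy)/(hy)\ge1$ for $R\le|y|<1/w$, eventually along the sequence. Since $|hy|\le h/w\to0$ and $g'\ge c$ on bounded sets,

$$yB(y)\le-cy^2\qquad(R\le|y|\le1/w).\tag{S4}$$

Let $\xi=(x_+-x_-)/2$, $d=(g_+-g_-)/2$ and $d_0=\tanh(a/2T)$. The total jump rate is $NA/2$, where

$$A=1-\tfrac12\sum_ix_ig_i=1-m\,g(m+h)-\xi d,\qquad c\le A\le2 .$$

We have $\mathcal L\xi=d-\xi$, $|d-d_0|\le K(w|y|+h)$ and $k=1-d_0^2$. Therefore

$$
\begin{aligned}
|A-k|&\le|\xi-d_0|+K(w|y|+h),\\
\mathcal L(\xi-d_0)^2&\le-2(\xi-d_0)^2+K(w|y|+h+1/N).
\end{aligned}\tag{S5}
$$

### Hypothesis (A)

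Let $py+q<I(y)$ on $\mathbb R$. For sufficiently large $M_0$ there is a $\delta>0$ such that, eventually,

$$\min\big(B^2/4,\ M_0|B|/2\big)\ge py+q+\delta(1+|y|)\qquad(|y|\le1/w).\tag{S6}$$

Outside a large compact interval this follows from (S4). On that interval it follows from $B^2/4\to I$, after enlarging $M_0$.

Let $\psi$ be $-B/2$ truncated to $[-M_0,M_0]$, and set $\varphi(y)=\int_0^y\psi$. By (S4), $\psi$ is constant on each side of a fixed compact interval, so it is uniformly Lipschitz. Also $\varphi\ge-M_0R$, and

$$\psi B+\psi^2\le-\min\big(B^2/4,\ M_0|B|/2\big).$$

For a constant $M$ to be chosen, define

$$W=\Omega\Big[\varphi(y)+M\frac hw(\xi-d_0)^2\Big].$$

A jump changes $y$ by $\pm2/(Nw)=o(1)$. It changes $W$ by $(2h/k)(\pm\psi+o(1))$, uniformly in the state. Moreover $\mathcal L_s\varphi=\psi B+O(1/\Omega)$. Expanding the exponential to second order and using (S5), we find

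$$
\begin{aligned}
\frac{e^{-W}\mathcal L_se^{W}}{\Omega}&=\psi B+\frac Ak\psi^2+M\mathcal L(\xi-d_0)^2+o(1)\\
&\le\psi B+\psi^2+\frac{M_0^2}k|\xi-d_0|-2M(\xi-d_0)^2+o(1)(1+|y|).
\end{aligned}
$$

The two terms containing $\xi$ sum to at most $M_0^4/(8Mk^2)$. Choose $M$ so that this is below $\delta/2$. By (S6), the right side is then eventually at most $-(py+q)$.

Thus $e^{W+\Omega[pY(s)+qs]}$ is a supermartingale. Initially $y=0$ and $W=o(\Omega)$, while $W\ge-M_0R\,\Omega$ at all times. Optional stopping proves (A).

### Hypothesis (B)

Fix a minimizer $u$. Let $\zeta$ be a continuous, compactly supported function with values in $[0,1]$, equal to $1$ for $|y|\le\max(R,2u)$. Set

$$b(y)=\zeta(y)\,[P(y)-1-(y+u)].$$

Define $Q$ by multiplying the upward rates by $e^{\lambda}$ and the downward rates by $e^{-\lambda}$, where $\lambda=hb(y)/A$. The drift of $y$ becomes

$$B+b+O(h)=(1-\zeta)B-\zeta\,(y+u)+o(1),$$

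uniformly in the state. By (S4), the new generator satisfies

$$\tilde{\mathcal L}_s(y+u)^2\le-c(y+u)^2+o(1).$$

Since $s_*\to\infty$, Dynkin's formula gives $\langle\int_0^{s_*}(y+u)^2ds\rangle_Q=o(s_*)$. This proves the first part of (B).

The drift of $\xi$ changes only by $O(h)$, so (S5) remains valid under $Q$. Integrate its second line over the physical time $s_*w/h\to\infty$. The expected time average of $(\xi-d_0)^2$ tends to zero, and so does that of $|A-k|$.

By (S2), the entropy rate in the time $s$ is

$$\frac wh\Big[\frac{NA\lambda^2}4+O(Nh^3)\Big]=\Omega\Big[\frac kA\,\frac{b(y)^2}4+o(1)\Big].$$

The function $b$ is bounded and continuous, $A\ge c$, and $b(-u)=-(1+P(u))$. Hence $\mathcal H=\Omega s_*[I(-u)+o(1)]$, which completes (B).

The Lemma, with $t=sw/h$ and $\Omega\Lambda\sim NLh^2/(Tw)$, now gives Theorem 4. ∎
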